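# Model selection for densities at the Neyman–Pearson limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider nested classes of densities $\mathcal F_1\subset\mathcal F_2\subset\cdots$ and an i.i.d. sample of size $n$ from a density $f$ that first appears in $\mathcal F_{k^*}$. For weakly closed classes, Biau, Cadre, Devroye and Györfi estimate $k^*$ with error probability at most $\exp(-\kappa n^{\gamma})$, $\gamma<1$. We construct an estimate whose overestimation probability stays below a prescribed level. For every $n$ and $f$, its underestimation probability matches that of the Neyman–Pearson test between $f$ and the least favourable simpler density, up to factors $n^{\mathrm O(v)}$ and a superexponentially small remainder. Here $v$ is the Vapnik–Chervonenkis dimension associated with $\mathcal F_{k^*}$. Nothing else is assumed, and factors of this order are unavoidable. Under weak closure alone, the estimate achieves any prescribed error rate $e^{-\mathrm o(n)}$ together with the optimal underestimation exponent.

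AMS Classification: 62G10, 62G07, 60F10.
Key words and phrases: Order estimation, mixture densities, strong consistency, trimmed likelihood ratio, Vapnik–Chervonenkis dimension.

# 1 Introduction

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be nonempty classes of densities on $\mathbb R^d$, with union $\mathcal F$. The complexity of $f\in\mathcal F$ is
$$k^*=k^*(f)=\min\{k\ge1: f\in\mathcal F_k\}.$$
The standard example is the number of components of a normal mixture. The problem is to recover $k^*$ from an i.i.d. sample $X_1,\dots,X_n$ with density $f$. Biau, Cadre, Devroye and Györfi [2] do so by comparing each model with a histogram. Their Theorem 1 states that for weakly closed models, any $\gamma\in(0,1)$ and a suitable bin width, the error probability is at most $\exp(-\kappa n^\gamma)$, where $\kappa>0$ depends on $f$.

We ask how small this probability can be made, at each $f$ and each $n$. An estimate of $k^*$ yields a test between any two densities of different complexities, so it cannot beat the Neyman–Pearson test. Our main result is that, for models of finite Vapnik–Chervonenkis dimension, this is the only obstruction, up to polynomial factors in the error probabilities. No compactness, smoothness, identifiability, bound on the likelihood or upper bound on $k^*$ is required.

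The closest earlier work on order estimation is that of Chambaz [5]. He identifies the best conceivable underestimation exponent and shows that overestimation cannot in general be exponentially rare. Under compactness and bracketing assumptions, he obtains positive underestimation exponents for penalized likelihood, and the optimal exponent in some models. Optimal exponents for finite-alphabet hidden Markov models are due to Gassiat and Boucheron [13]. Dembo and Peres [8] give topological conditions for strong consistency, Gassiat and van Handel [15] find minimal penalties, and Gassiat and Naulet [14] study the minimax problem for separated normal location mixtures.

In testing, the model for our result is Hoeffding's theorem [16] on finite alphabets. See also Feder and Merhav [12] and Levitan and Merhav [17], who let the error requirements depend on the distribution. The extensions to general sample spaces by Tusnády [19] and Zeitouni and Gutman [22] concern limiting exponents. Finite-sample bounds are available for convex hypotheses (see Vera-Sigüenza and Esposito [21]), while for unrestricted classes even the exponents can be worse than the pairwise ones (Mosonyi, Szilágyi and Weiner [18]). For Vapnik–Chervonenkis classes, the methods of Baraud, Birgé and Sart [1] and Compton and Li [6] give bounds in Hellinger distance, which lose constant factors in the exponent. We know of no earlier result that determines the error probabilities up to polynomial factors for general Vapnik–Chervonenkis classes of densities.

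Selecting a model by pairwise tests is an idea of Le Cam and Birgé, see [3]. Our new tool is Lemma 1: once a few extreme terms are removed from a sum, a union bound over a Vapnik–Chervonenkis class costs only a polynomial factor, however far in the tail. Its proof uses large ghost samples, a device of Devroye [10] also employed by Catoni [4].

Section 2 defines the estimate and states the results. Section 3 applies them to density estimation, and section 4 contains the remaining proofs.

# 2 Complexity estimation

Members of $\mathcal F$ are finite Borel functions, no two of which agree almost everywhere. We write $\mathbf P_f$ for the law of the sample and $\mu_n$ for the empirical measure.

A class $\mathcal H$ of real functions *shatters* $x_1,\dots,x_r$ if there are $h_S\in\mathcal H$, $S\subset\{1,\dots,r\}$, with $h_S(x_i)>h_{S'}(x_i)$ whenever $i\in S\setminus S'$. Let $\dim\mathcal H$ be the supremum of such $r$. This is the Vapnik–Chervonenkis dimension of the subgraphs $\{(x,u):h(x)\ge u\}$. It is clear from the definition that it does not increase under restriction of the domain. Nor does it increase when each $h$ is replaced by $x\mapsto\Phi_x(h(x))$, where the maps $\Phi_x$ are all nondecreasing or all nonincreasing. Put
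$$v_k=\max(1,\dim\mathcal F_k),\qquad v(f)=v_{k^*(f)},$$
infinite values being allowed.

The set $\{h_S\ge h_{S^c}\}$ contains $x_i$ exactly when $i\in S$. Hence $\dim\mathcal F_k$ is at most the Vapnik–Chervonenkis dimension $V_k$ of the Yatracos class
$$\mathcal A_k=\big\{\{g_1\ge g_2\}:g_1,g_2\in\mathcal F_k\big\}$$
used in [2]. In particular, $v_k=\mathrm O(k^4)$ for univariate normal mixtures with unrestricted parameters, and $v_k\le k+1$ for exponential families with $k$ sufficient statistics ([11], Chapter 8).

Our benchmark is the Neyman–Pearson error
$$\beta_n(g,f;t)=\inf\{\mathbf E_f(1-\phi):\mathbf E_g\phi\le t\},$$
where $\phi$ ranges over the $[0,1]$-valued measurable functions of $X_1,\dots,X_n$. For a nonnegative function $\alpha$ on $\mathcal F$, set
$$B_{n,k}(f;\alpha)=\sup_{g\in\mathcal F_k}\beta_n(g,f;\alpha(g)).$$

Fix $n\ge2$ and a function $\alpha:\mathcal F\to[n^{-n},\infty)$, the tolerated probability of overestimation. It may well be constant. Choose a countable $\mathcal F^0\subset\mathcal F$ such that every $f\in\mathcal F$ is the $L_1$ limit of some $f_j\in\mathcal F^0$ with $k^*(f_j)=k^*(f)$ and $\alpha(f_j)\to\alpha(f)$. This is possible because subsets of $L_1\times\mathbb R$ are separable.

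Let $g,f\in\mathcal F^0$, and suppose that $v=v(f)<n/40$. Define $h_{g,f}$ by clipping $\log(f/g)$ to $[-n^2,n^2]$ and rounding down to a multiple of $1/n$, with $0/0=1$. Let $T_{g,f}$ be the sum of $h_{g,f}(X_1),\dots,h_{g,f}(X_n)$ after the $v+1$ largest and the $v+1$ smallest terms have been removed. Set
$$t=\alpha(g)n^{-40v},\qquad b=\beta_n(g,f;t)+n^{-n},\qquad
\lambda_{g,f}=\begin{cases}b/t&\text{if }\int\min(f,g)\ge n^{-5},\\ 1&\text{otherwise.}\end{cases}\tag{1}$$
We say that $f$ *refutes* $g$ if $T_{g,f}\ge\log\lambda_{g,f}$. A density $f$ with $v(f)\ge n/40$ refutes nothing.

One more check is added for the sake of models of infinite dimension. Let $(\varphi_j)_{j\ge1}$ be uniformly dense among the compactly supported continuous functions from $\mathbb R^d$ to $[0,1]$. Then
$$\rho(\nu,\nu')=\sum_{j\ge1}2^{-j}\left|\int\varphi_j\,\mathrm d\nu-\int\varphi_j\,\mathrm d\nu'\right|$$
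metrizes weak convergence of probability measures. We identify a density with its measure, and say that $g\in\mathcal F^0$ *survives* if it is not refuted and
$$\rho(\mu_n,g)\le\frac1{2\sqrt n}+\sqrt{\frac{\log^+(2/\alpha(g))}{2n}}.\tag{2}$$
The estimate is
$$K_n=\min\{k^*(g):g\in\mathcal F^0\text{ survives}\},\qquad\min\emptyset=\infty.$$
It is measurable because $\mathcal F^0$ is countable.

**Theorem 1.** *For any nested models, any $n\ge2$ and any $\alpha:\mathcal F\to[n^{-n},\infty)$,*
$$\mathbf P_f\{K_n>k^*\}\le\alpha(f)\quad\text{for all }f\in\mathcal F.\tag{3}$$
*If $v(f)<\infty$ and $\Lambda=n^{40v(f)}$, then for all $k<k^*$,*
$$\mathbf P_f\{K_n\le k\}\le\Lambda\left[B_{n,k}(f;\alpha/\Lambda)+n^{-n}\right].\tag{4}$$
*Conversely, every estimate $K'$ with property (3) satisfies, for all $f\in\mathcal F$ and $k<k^*$,*
$$\mathbf P_f\{K'\le k\}\ge B_{n,k}(f;\alpha).\tag{5}$$

As $\alpha$ is arbitrary, the theorem describes all attainable error probabilities. This is simplest to state when the dimensions are bounded.

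**Corollary 1.** *Let $v=\sup_kv_k<\infty$ and $\eta:\mathcal F\to[n^{-n},1]$. If some estimate has error probability at most $\eta(f)$ at every $f$, then*
$$\beta_n(g,f;\eta(g))\le\eta(f)\quad\text{whenever }k^*(g)<k^*(f).$$
*Conversely, under this pairwise condition, the choice $\alpha=n^{40v}\eta$ gives $\mathbf P_f\{K_n\ne k^*\}\le3n^{40v}\eta(f)$ for all $f\in\mathcal F$.*

Indeed, the first assertion follows from (5). The second follows from (3) and (4), since $\alpha/\Lambda\ge\eta$.

Theorem 1 also gives explicit sample sizes. Let $\delta=\delta_k(f)=\inf_{g\in\mathcal F_k}\int|g-f|$. For $g\in\mathcal F_k$ and $A=\{f>g\}$, consider the test that rejects $g$ when $\mu_n(A)>\int_Ag+\delta/4$. By Hoeffding's inequality, both of its errors are at most $e^{-n\delta^2/8}$, and this number is at least $n^{-n}$. So for constant $\alpha$, (4) yields
$$\mathbf P_f\{K_n\le k\}\le2\Lambda e^{-n\delta^2/8}\le2\alpha\quad\text{as soon as }n\delta^2\ge8\log(\Lambda/\alpha).\tag{6}$$
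If instead $\delta=0$, then $B_{n,k}(f;\alpha)\ge1-\alpha$, and by (5) no estimate satisfying (3) with $\alpha\to0$ is consistent at $f$.

The next result shows that neither occurrence of $\Lambda$ in (4) can be replaced by $n^{\mathrm o(v)}$.

**Proposition 1.** *Fix an integer $r\ge1$ and let $\alpha\equiv1/4$. For all large $n$ there are a finite class $\mathcal F=\mathcal F_2$ with $v_2\le r+1$ and two choices of $\mathcal F_1$ with the following properties. For both choices, every estimate $K'$ satisfying (3) has $\mathbf P_f\{K'=1\}\ge1/2$ for some $f\in\mathcal F_2\setminus\mathcal F_1$. Yet every $f\in\mathcal F_2\setminus\mathcal F_1$ has $B_{n,1}(f;\alpha n^{-r/3})=0$ for the first choice, and $B_{n,1}(f;0)\le n^{-r/3}$ for the second.*

We turn to asymptotics. Given $f$ and $k<k^*$, consider two conditions:

- **(W)** $\mathcal F_k$ is closed in the set of all densities for the weak convergence topology.
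- **(V)** $\mathcal F_k$ is closed in $L_1$, and $v(f)<\infty$.

Condition (W) is the hypothesis of [2]. Write $D(g\|f)=\int g\log(g/f)$ and $D_k(f)=\inf_{g\in\mathcal F_k}D(g\|f)$.

**Theorem 2.** *Take $\alpha\equiv e^{-a_n}$, where $a_n\to\infty$ and $a_n/n\to0$. Let $f\in\mathcal F$ and $k<k^*$.*

*(i) Under (W) or (V), $D_k(f)\in(0,\infty]$ and*
$$\lim_{n\to\infty}\frac1n\log\mathbf P_f\{K_n\le k\}=-D_k(f).$$

*(ii) Assume (V), $\sup_{g\in\mathcal F_k}\int g|\log(g/f)|^3<\infty$ and $a_n/\log n\to\infty$. Then*
$$\log\mathbf P_f\{K_n\le k\}=-nD_k(f)+(\sigma+\mathrm o(1))\sqrt{2na_n},$$
*where $\sigma^2$ is the largest value of $\operatorname{Var}_g\log(g/f)$ among the minimizers of $D(\cdot\|f)$ in $\mathcal F_k$.*

*In both parts, the lower bound holds for every sequence of estimates satisfying (3).*

In particular, if $k^*=1$, or if (W) or (V) holds for $k=k^*-1$, then
$$\mathbf P_f\{K_n\ne k^*\}\le2e^{-a_n}\quad\text{for all large }n.$$
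If also $\sum_ne^{-a_n}<\infty$, then $K_n=k^*$ eventually, almost surely. With $a_n=n/\log n$, this improves on every bound $\exp(-\kappa n^\gamma)$ of [2] under the same hypothesis.

The case (W) is a short application of Sanov's theorem in the manner of [22], and the lower bound in (i) is Theorem 6 of [5]. The case (V) and part (ii) rest on (4).

# 3 Fast density estimate

As in [2], the selected model can be passed to the minimum distance method of Devroye and Lugosi [11], with the usual measurability conventions. Let
$$\Delta_k(g)=\sup_{A\in\mathcal A_k}\left|\int_Ag-\mu_n(A)\right|,$$
and let $\hat f_k\in\mathcal F_k$ minimize $\Delta_k$ to within $1/n$. Let $\hat f_\infty$ be any density. Corollary 1 of [2] gives the rate $\mathrm O(1/\sqrt n)$ at each fixed $f$, for weakly closed models. The following bounds need no weak closure, and the first is uniform over each model.

**Corollary 2.** *Take $\alpha\equiv n^{-2}$, and suppose that $V=\max(1,V_{k^*})$ is finite. There is a universal constant $C$ such that, for all $n\ge2$,*
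$$\mathbf E_f\int|\hat f_{K_n}-f|\le C\sqrt{\frac{V\log n}n}.$$
*If $k^*=1$ or $n\,\delta_{k^*-1}(f)^2\ge336\,V\log n$, the bound improves to $C\sqrt{V/n}$.*

*Proof.* By [11] (Theorem 6.4 and Chapters 3 and 4),
$$\int|\hat f_j-f|\le3\delta_j(f)+4\Delta_j(f)+\frac3n\quad\text{for all }j,\qquad\mathbf E_f\Delta_{k^*}(f)\le C'\sqrt{\frac Vn},$$
with $C'$ universal. Put $\varepsilon=\sqrt{336V\log n/n}$. Let $k$ be the largest index with $\delta_k(f)\ge\varepsilon$, or $k=0$ if there is none. By (3) and (6), we have $k<K_n\le k^*$ outside an event of probability at most $3n^{-2}$. In that case $\delta_{K_n}(f)<\varepsilon$ and $\Delta_{K_n}(f)\le\Delta_{k^*}(f)$. Therefore
$$\mathbf E_f\int|\hat f_{K_n}-f|\le3\varepsilon+4C'\sqrt{\frac Vn}+\frac3n+\frac6{n^2}.$$
Under the additional condition, $k=k^*-1$ and the term $3\varepsilon$ disappears. ■

**Remark 1.** The rate $e^{-\mathrm o(n)}$ cannot in general be made exponential. If $\inf\{D(g\|f):k^*(g)>k^*(f)\}=0$, as for normal mixtures, Stein's lemma forces the overestimation probability of every consistent estimate to be $e^{-\mathrm o(n)}$ at $f$ (see [5], Theorem 6). ■

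**Remark 2.** The trimming is essential. Without it, a normal mixture with a sharp spike at one observation would refute the true density. ■

**Remark 3.** The estimate involves countably many comparisons, and we make no claim about its computation. The constant 40 has not been optimized. ■

# 4 Proofs

## 4.1 Proof of Theorem 1

We use two lemmas, proved in sections 4.2 and 4.3. In both, $m=n-2v-2$.

**Lemma 1.** *Let $X_1,\dots,X_n$ be i.i.d., and let $v\ge1$ be an integer with $m\ge1$. Let $\mathcal H$ be a countable class of measurable functions with $\dim\mathcal H\le v$, all taking values in a set $U\subset\mathbb R$ of $Q$ elements. Let $T(h)$ be the sum of the $h(X_i)$ without the $v+1$ largest and the $v+1$ smallest terms. If real numbers $\tau_h$ and $\gamma>0$ satisfy*
$$\mathbf P\Big\{\sum_{i=1}^mh(X_i)\ge\tau_h\Big\}\le\gamma\quad\text{for all }h\in\mathcal H,$$
*then*
$$\mathbf P\{T(h)\ge\tau_h\text{ for some }h\in\mathcal H\}\le(Qn^4)^{v+1}\gamma.$$
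*The same holds with $>\tau_h$ in both events.*

**Lemma 2.** *In the setting of (1), the sum $S=\sum_{i=1}^mh_{g,f}(X_i)$ satisfies*
$$\mathbf P_g\{S\ge\log\lambda_{g,f}\}\le n^{21v}t,\qquad\mathbf P_f\{S<\log\lambda_{g,f}\}\le n^{21v}b.$$

The functions $h_{g,f}$ take values in a common set of $Q=2n^3+1\le n^4$ elements. For them, the factor in Lemma 1 is thus at most $n^{8(v+1)}\le n^{16v}$.

Step 1 (overestimation). Let the true density be $g\in\mathcal F^0$, and fix $v<n/40$. The class $\{f\in\mathcal F^0:v(f)=v\}$ has dimension at most $v$, because each of its finite subsets lies in a single $\mathcal F_k$ with $v_k=v$. On $\{g>0\}$, the value $h_{g,f}(x)$ is a nondecreasing function of $f(x)$, so the corresponding functions $h_{g,f}$ also form a class of dimension at most $v$. By the two lemmas, the probability that some $f$ with $v(f)=v$ refutes $g$ is at most
$$n^{16v}\,n^{21v}\,\alpha(g)n^{-40v}=\alpha(g)n^{-3v}.$$
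The sum over $v\ge1$ is at most $\alpha(g)/2$.

Next, for any density $g$ we have $\mathbf E_g\rho(\mu_n,g)\le1/(2\sqrt n)$, and changing one observation changes $\rho(\mu_n,g)$ by at most $1/n$. The bounded difference inequality ([11], Chapter 2) gives
$$\mathbf P_g\Big\{\rho(\mu_n,g)>\frac1{2\sqrt n}+x\Big\}\le e^{-2nx^2},\qquad x\ge0.\tag{7}$$
So (2) fails with probability at most $\alpha(g)/2$. Since $K_n\le k^*(g)$ when $g$ survives, (3) holds on $\mathcal F^0$.

Step 2 (underestimation). Let the true density be $f\in\mathcal F^0$, with $v=v(f)<\infty$, and let $k<k^*$. If $v\ge n/40$, then $\Lambda n^{-n}\ge1$ and (4) is trivial. Otherwise, $K_n\le k$ implies that $-T_{g,f}>-\log\lambda_{g,f}$ for some $g\in\mathcal F^0\cap\mathcal F_k$.

On $\{f>0\}$, the value $-h_{g,f}(x)$ is a nondecreasing function of $g(x)$. These functions therefore form a class of dimension at most $v_k\le v$, and their trimmed sums are the $-T_{g,f}$. Lemma 2 and the strict version of Lemma 1 give
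$$\mathbf P_f\{K_n\le k\}\le n^{37v}\left[B_{n,k}(f;\alpha/\Lambda)+n^{-n}\right].$$
Thus (4) holds on $\mathcal F^0$.

Step 3 (general $f$, and the converse). For any test $\phi$, we have $|\mathbf E_f\phi-\mathbf E_{f'}\phi|\le n\int|f-f'|$. So for fixed $n$, $k$ and $\Lambda$, the probability of any event and the quantity $B_{n,k}(f;\alpha/\Lambda)$ are $L_1$-continuous in $f$. Passing to the limit along the sequences in the definition of $\mathcal F^0$ extends (3) and (4) to $\mathcal F$.

Finally, if $K'$ satisfies (3), then $\phi=\mathbf 1_{\{K'>k\}}$ has $\mathbf E_g\phi\le\alpha(g)$ for every $g\in\mathcal F_k$. This gives (5). ■

## 4.2 Proof of Lemma 1

A sum of $m$ elements of $U$ takes finitely many values, so the strict version follows from the other by slightly raising each $\tau_h$.

Put $s=v+1$ and $r=m+s\le n$. For $h\in\mathcal H$ and $u\in U$, let $p_{h,u}=\mathbf P\{h(X_1)\ge u\}$ and
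$$F_{h,u}(x_1,\dots,x_r)=\mathbf 1\Big\{\sum_{i=1}^m\min(h(x_i),u)\ge\tau_h\Big\}\prod_{i=m+1}^r\mathbf 1\{h(x_i)\ge u\}.$$
By independence,
$$\mathbf EF_{h,u}(X_1,\dots,X_r)\le\gamma\,p_{h,u}^s.\tag{8}$$

Suppose that $T(h)\ge\tau_h$, and let $u$ be the largest retained term. Then $F_{h,u}=1$ at the $m$ retained observations followed by the $s$ observations removed from the top. Moreover $p_{h,u}>0$ almost surely, as there are only countably many pairs $(h,u)$. For $j\ge0$, let $\mathcal I_j$ be the set of pairs with $2^{-j-1}<p_{h,u}\le2^{-j}$, and let
$$E_j=\{F_{h,u}(X_1,\dots,X_r)=1\text{ for some }(h,u)\in\mathcal I_j\}.$$
A union bound over the two sets of removed indices gives
$$\mathbf P\{T(h)\ge\tau_h\text{ for some }h\}\le\binom ns^2\sum_{j\ge0}\mathbf P\{E_j\}.\tag{9}$$

Fix $j$, and extend the sample to $N=2^{j+1}n^2$ i.i.d. observations. By a *tuple* we mean a sequence $(i_1,\dots,i_r)$ of distinct indices in $\{1,\dots,N\}$. Let $W_{h,u}$ be the set of tuples with $F_{h,u}(X_{i_1},\dots,X_{i_r})=1$, and let $\bar F_{h,u}$ be its proportion among all tuples. We claim that for $(h,u)\in\mathcal I_j$ and *all* values $x_1,\dots,x_r$,
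$$\mathbf E\{\bar F_{h,u}\mid X_1=x_1,\dots,X_r=x_r\}\le e\gamma2^{-js}.\tag{10}$$

Write $F=F_{h,u}$ and $p=p_{h,u}$. The function $F$ does not decrease when one of its arguments is replaced by a point of $\{h\ge u\}$. Let $Y=(Y_1,\dots,Y_r)$ be i.i.d. copies of $X_1$, and let $Y'$ be obtained from $Y$ by putting arbitrary fixed points at a set $L$ of positions. Then
$$F(Y')\prod_{i\in L}\mathbf 1\{h(Y_i)\ge u\}\le F(Y).$$
The product is independent of $Y'$, so (8) gives $\mathbf EF(Y')\le\gamma p^sp^{-|L|}$.

The proportion of tuples in which the indices from $\{1,\dots,r\}$ occupy exactly the positions $L$ is at most $(r/N)^{|L|}$. The left side of (10) is therefore at most
$$\gamma p^s\sum_{L\subset\{1,\dots,r\}}\Big(\frac r{Np}\Big)^{|L|}=\gamma p^s\Big(1+\frac r{Np}\Big)^r\le e\gamma p^s,$$
because $Np\ge n^2\ge r^2$. This proves (10).

Let $\theta=2e\gamma2^{-js}$. On $E_j$, select the first pair, in a fixed enumeration of $\mathcal I_j$, with $F_{h,u}(X_1,\dots,X_r)=1$. This pair depends only on $X_1,\dots,X_r$. By (10) and Markov's inequality, it satisfies $\bar F_{h,u}\le\theta$ with conditional probability at least $1/2$. Hence
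$$\mathbf P\{E_j\}\le2\,\mathbf P\{(1,\dots,r)\in W\},\qquad W=\bigcup_{(h,u)\in\mathcal I_j:\ \bar F_{h,u}\le\theta}W_{h,u}.$$
Each $\bar F_{h,u}$ is symmetric in $X_1,\dots,X_N$. By exchangeability, the last probability equals the expected proportion of tuples in $W$.

Group the pairs in this union according to $u$ and the vector $(h(X_1),\dots,h(X_N))$. Within a group, the sets $W_{h,u}$ differ only through $\tau_h$, so they are nested. There are finitely many tuples, so their union has proportion at most $\theta$.

The vector is determined by the trace of the subgraph of $h$ on the points $(X_i,u')$, where $i\le N$ and $u'\in U\setminus\{\min U\}$. By Sauer's lemma ([11], Chapter 4), there are at most $(N(Q-1)+1)^v\le(NQ)^v$ such traces. Since $s=v+1$, we obtain
$$\mathbf P\{E_j\}\le2Q(NQ)^v\theta=4e\gamma\,Q^{v+1}(2n^2)^v\,2^{-j}.$$
Insert this in (9), and use $\binom ns^2\le n^{2v+2}2^{-v-1}$. The resulting bound is $4e\gamma\,Q^{v+1}n^{4v+2}$. As $n\ge5$, we have $4e\le n^2$, and the lemma follows. ■

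## 4.3 Proof of Lemma 2

Here $n>40v$, so $m\ge n-4v>0.9n$ and $\varepsilon:=n^{-2n}\le\min(b,t)$. Write $\lambda=\lambda_{g,f}$, let $\ell$ be $\log(f/g)$ clipped to $[-n^2,n^2]$, and put
$$I_r(y)=\int\min(f^{\otimes r},y\,g^{\otimes r}),\qquad y>0.$$
We first show that
$$\mathbf P_g\Big\{\sum_{i=1}^m\ell(X_i)\ge\log y\Big\}\le\frac{I_m(y)+\varepsilon}y.\tag{11}$$
If this event occurs and no term equals $-n^2$, then $f^{\otimes m}\ge yg^{\otimes m}$ at the sample, which has probability at most $I_m(y)/y$. If some term equals $-n^2$, the other terms add up to at least $n^2+\log y$. Since $\mathbf E_ge^{\ell(X_1)}\le1+e^{-n^2}$, Markov's inequality bounds the probability of this case by
$$\frac{m\,e^{-n^2}(1+e^{-n^2})^{m-1}}y\le\frac{n\,e^{1-n^2}}y\le\frac\varepsilon y.$$
This proves (11). Exchanging $f$ and $g$ and replacing $y$ by $1/y$ gives
$$\mathbf P_f\Big\{\sum_{i=1}^m\ell(X_i)\le\log y\Big\}\le I_m(y)+y\varepsilon.$$
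Now $S\le\sum_{i\le m}\ell(X_i)\le S+1$ and $I_m(e\lambda)\le eI_m(\lambda)$. Therefore
$$\mathbf P_g\{S\ge\log\lambda\}\le\frac{I_m(\lambda)+\varepsilon}\lambda,\qquad\mathbf P_f\{S<\log\lambda\}\le e\big(I_m(\lambda)+\lambda\varepsilon\big).\tag{12}$$

Let $w=\int\min(f,g)$, and suppose first that $w\ge n^{-5}$, so that $\lambda t=b$. Every test $\phi$ satisfies $I_n(\lambda)\le\mathbf E_f(1-\phi)+\lambda\mathbf E_g\phi$, whence
$$I_n(\lambda)\le\beta_n(g,f;t)+\lambda t\le2b.$$
The inequality $\min(xx',yy')\ge\min(x,y)\min(x',y')$ for nonnegative numbers gives $I_n(\lambda)\ge w^{2v+2}I_m(\lambda)$. Thus $I_m(\lambda)\le2n^{20v}b$. As $\varepsilon\le b$ and $\lambda\varepsilon\le b$, the two bounds in (12) are at most $3n^{20v}t$ and $3en^{20v}b$.

Suppose next that $w<n^{-5}$, so that $\lambda=1$. By the Cauchy–Schwarz inequality, $\int\sqrt{fg}\le\sqrt{2w}\le n^{-9/4}$. Hence $I_m(1)\le(\int\sqrt{fg})^m\le\varepsilon$, and the bounds in (12) are at most $2t$ and $2eb$.

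Since $3e\le n^v$, the lemma holds in both cases. ■

## 4.4 Proof of Proposition 1

Let $J=\lceil2n/(r\log n)\rceil$. Divide $[0,1)$ into $r$ equal blocks, and each block into $J$ equal cells. A vector $\theta\in\{1,\dots,J\}^r$ designates one cell in each block, called a hole. Let $f_\theta$ be the uniform density on $[0,1)$ minus the holes, and $f_0$ the uniform density on $[0,1)$. Let $\mathcal F_2$ consist of all these densities.

Points shattered by the $f_\theta$ lie in distinct cells, and all lie in the holes of a single $\theta$. So there are at most $r$ of them. Adding one function raises the dimension by at most one, and thus $v_2\le r+1$.

For independent uniform $\theta$ and $\theta'$, the number $L$ of common holes is binomial $(r,1/J)$, and
$$\int f_\theta f_{\theta'}=\frac{1-2/J+L/(rJ)}{(1-1/J)^2}\le\exp\Big(\frac L{rJ(1-1/J)^2}\Big).$$
The mixture $M=J^{-r}\sum_\theta f_\theta^{\otimes n}$ therefore satisfies
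$$\int M^2=\mathbf E\Big(\int f_\theta f_{\theta'}\Big)^n\le\Big(1+\frac{n^{1/2+\mathrm o(1)}}J\Big)^r\to1.$$
By the Cauchy–Schwarz inequality, $\int|M-f_0^{\otimes n}|\to0$. So, uniformly over all estimates $K'$, the probability $\mathbf P_{f_0}\{K'=1\}$ and the average of the $\mathbf P_{f_\theta}\{K'=1\}$ differ by $\mathrm o(1)$.

Take either $\mathcal F_1=\{f_0\}$ or $\mathcal F_1=\mathcal F_2\setminus\{f_0\}$. By (3), the quantity corresponding to $\mathcal F_1$ is at least $3/4$, so the other is at least $1/2$ for large $n$.

On the other hand, the event that no observation falls in the holes of $\theta$ has probability $1$ under $f_\theta$, and probability $(1-1/J)^n=n^{-r/2+\mathrm o(1)}$ under $f_0$. The tests based on this event give both assertions about $B_{n,1}$. ■

## 4.5 Proof of Theorem 2

We use four known facts.

- **(a)** The level sets of $\nu\mapsto D(\nu\|f)$ are weakly compact sets of absolutely continuous probability measures. For weakly closed $\Gamma$, $\limsup n^{-1}\log\mathbf P_f\{\mu_n\in\Gamma\}\le-\inf_\Gamma D(\cdot\|f)$ (Sanov's theorem; [9], section 6.2).
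- **(b)** If $D(g\|f)<\infty$, then $n^{-1}\log\beta_n(g,f;1/2)\to-D(g\|f)$ (Stein's lemma; [9], section 3.4).
- **(c)** A uniformly bounded class of measurable functions of finite dimension is totally bounded in $L_1(\nu)$ for every probability measure $\nu$ ([20], Theorem 2.6.7).
- **(d)** Let the $Z_i$ be i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$. If $x_n/\sqrt n\to\infty$ and $x_n/n\to0$, then $\liminf(n/x_n^2)\log\mathbf P\{\sum_{i\le n}Z_i\le-x_n\}\ge-1/(2\sigma^2)$ (de Acosta [7]).

**Lemma 3.** *Let $\mathcal G$ be a weakly closed class of densities in the sense of (W), and let $0\le R<\inf_{\mathcal G}D(\cdot\|f)$. Then there is $\varepsilon>0$ such that $\mathbf P_f\{\rho(\mu_n,\mathcal G)\le\varepsilon\}\le e^{-nR}$ for all large $n$.*

Proof. Take $R'$ strictly between $R$ and the infimum. The compact set $\{D(\cdot\|f)\le R'\}$ consists of densities outside $\mathcal G$. The continuous function $\rho(\cdot,\mathcal G)$ is positive on it, hence larger than some $\varepsilon>0$. Apply (a) to $\Gamma=\{\rho(\cdot,\mathcal G)\le\varepsilon\}$. ■

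**Lemma 4.** *Let $(g_j)$ be a sequence in a class of densities of finite dimension, with*
$$\lim_{M\to\infty}\limsup_{j\to\infty}\int_{\{g_j>Mf\}}g_j=0.$$
*Then $(g_j)$ has a subsequence converging in $L_1$.*

Proof. Apply (c) to the functions $\min(g_j/f,M)$ on $\{f>0\}$, with $\nu$ the measure of density $f$. It shows that the functions $\min(g_j,Mf)$ form a totally bounded subset of $L_1$. The $L_1$ distance between $g_j$ and $\min(g_j,Mf)$ is at most $\int_{\{g_j>Mf\}}g_j$. Hence $(g_j)$ is totally bounded too. ■

Step 1 (part (i)). Under either condition, $\delta_k(f)>0$, so $D_k(f)>0$ by Pinsker's inequality. The lower bound follows from (5) and (b), for any estimates satisfying (3).

For the upper bound, fix $0\le R<D_k(f)$. By (2), $K_n\le k$ implies that $\rho(\mu_n,\mathcal F_k)$ is below a deterministic sequence tending to zero. Under (W), Lemma 3 completes the proof.

Assume (V), and put $t_n=e^{-a_n}/\Lambda=e^{-\mathrm o(n)}$. By (4), it suffices to show that $B_{n,k}(f;t_n)\le e^{-nR}$ for large $n$. Suppose not. Then, along a subsequence, there are $g_n\in\mathcal F_k$ with
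$$\beta_n(g_n,f;t_n)>e^{-nR}.\tag{13}$$

Suppose that the condition of Lemma 4 fails for $(g_n)$. Along a further subsequence, there are then $c>0$ and $M_n\to\infty$ such that $A_n=\{g_n>M_nf\}$ has $\int_{A_n}g_n\ge2c$, whereas $\int_{A_n}f\le1/M_n$. The test that rejects $g_n$ when $\mu_n(A_n)<c$ has level at most $e^{-2nc^2}$, which is eventually below $t_n$. Its error under $f$ is at most $2^nM_n^{-cn}$. This contradicts (13).

We may thus assume that $g_n\to g$ in $L_1$, and $g\in\mathcal F_k$ by (V). Take $\varepsilon$ from Lemma 3 with $\mathcal G=\{g\}$, and reject $g_n$ when $\rho(\mu_n,g)>\varepsilon$. Since $\rho(g_n,g)\to0$, (7) shows that the level of this test is exponentially small, so eventually below $t_n$. Its error under $f$ is at most $e^{-nR}$, which again contradicts (13).

Step 2 (part (ii), upper bound). For $g\in\mathcal F_k$, let $D_g$ and $\sigma_g^2$ be the mean and variance of $Y_i=\log(g/f)(X_i)$ under $g$, and put $Z_i=Y_i-D_g$. The moment assumption gives $\int_{\{g>Mf\}}g=\mathrm O(\log^{-3}M)$ uniformly in $g$. By Lemma 4, $\mathcal F_k$ is compact in $L_1$.

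The same assumption makes the functions $(g/f)\log^i(g/f)$, $i=1,2$, uniformly integrable under $f$. Hence $D_g$ and $\sigma_g^2$ are bounded and continuous on $\mathcal F_k$. In particular, $\sigma$ is well defined. Moreover, given $\varepsilon>0$, there is $\eta>0$ such that $D_g\le D_k(f)+\eta$ implies $\sigma_g^2\le\sigma^2+\varepsilon$.

For $0<\theta\le1/2$ and real $z$, Taylor's formula gives
$$e^{-\theta z}\le1-\theta z+\theta^2z^2/2+C_0\theta^3e^{-z},$$
with $C_0$ universal. Since $\mathbf E_ge^{-Z_1}\le e^{D_g}$, there is a constant $C$, independent of $g$, such that
$$\log\mathbf E_ge^{-\theta Z_1}\le\theta^2\sigma_g^2/2+C\theta^3.$$
Put $a'=a_n+\log\Lambda\sim a_n$, $c=(\sigma^2+\varepsilon)^{-1/2}$, $\theta=c\sqrt{2a'/n}$, and
$$x_g=\frac{a'}\theta+\frac{n\theta\sigma_g^2}2+Cn\theta^2=\sqrt{2na_n}\Big(\frac1{2c}+\frac{c\sigma_g^2}2+\mathrm o(1)\Big),$$
where the $\mathrm o(1)$ term is uniform in $g$.

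Reject $g$ when $\sum_{i\le n}Y_i<nD_g-x_g$. For large $n$, Chernoff's bound shows that this test has level at most $e^{-a'}=\alpha/\Lambda$. By Markov's inequality, its error under $f$ is at most $\exp(-nD_g+x_g)$. The densities with $D_g>D_k(f)+\eta$ contribute at most $\exp(-n(D_k(f)+\eta)+\mathrm o(n))$. Hence
$$\log B_{n,k}(f;\alpha/\Lambda)\le-nD_k(f)+\big(\sqrt{\sigma^2+\varepsilon}+\mathrm o(1)\big)\sqrt{2na_n}.$$
Apply (4) and let $\varepsilon\to0$.

Step 3 (part (ii), lower bound). Take a minimizer $g$ with $\sigma_g=\sigma$. Let $x=c\sqrt{2na_n}$, where $0<c<\sigma$, or $c=0$ if $\sigma=0$. The event $G=\{\sum_{i\le n}Z_i\le-x\}$ has $\mathbf P_g\{G\}\ge2e^{-a_n}$ for large $n$. This follows from (d) if $\sigma>0$, and is trivial otherwise.

On $G$ we have $f^{\otimes n}\ge e^{-nD_g+x}g^{\otimes n}$. Every test $\phi$ with $\mathbf E_g\phi\le e^{-a_n}$ therefore satisfies
$$\mathbf E_f(1-\phi)\ge e^{-nD_g+x}\big(\mathbf P_g\{G\}-e^{-a_n}\big)\ge e^{-nD_k(f)+x-a_n}.$$
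Since $a_n=\mathrm o(\sqrt{na_n})$, the result follows from (5) by letting $c\to\sigma$. ■
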